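\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm, amsmath, amssymb, bm, natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Subgraph GNNs Represent Strong Branching:\\ A Proof by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) are often trained to imitate strong branching in Mixed-Integer Linear Programming (MILP). \citet{zhou2025} showed that node-anchored subgraph GNNs can approximate strong branching scores on every finite dataset. Their proof rests on two universal approximation theorems for linear programs. We give a short, self-contained proof by elementary linear algebra. The vectors that a network can compute on the dataset form a linear subspace, and projecting an optimal solution onto this subspace keeps it optimal. Hence the least-norm optimal solution lies in the subspace. Applying this fact to the relaxation and to its two children yields the scores with zero error.
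\end{abstract}

\section{Introduction}

Exact solvers for \textbf{Mixed-Integer Linear Programming (MILP)} repeatedly choose a variable on which to split the problem. \textbf{Strong branching} makes this choice well, but it solves two linear programs (LPs) per candidate. In \textbf{learning to branch}, a GNN is trained to predict its decisions from a graph encoding of the instance~\citep{gasse2019}. It is therefore natural to ask which architectures can express the strong branching scores.

\citet{chen2023} proved that message-passing GNNs approximate the optimal value and the least-norm optimal solution of an LP. Their argument shows that the Weisfeiler--Leman (WL) test determines these quantities, matches the separation power of GNNs with that of the test, and concludes with theorems of Stone--Weierstrass type. A different line of work lets the network simulate an iterative solver~\citep{qian2024,li2024}, and so depends on the convergence of that solver. For strong branching, \citet{chen2024} showed that message passing is insufficient in general and that second-order folklore GNNs suffice. \citet{zhou2025} then proved that the cheaper \textbf{node-anchored subgraph GNNs} suffice on finite datasets. Their proof, the only one known to us, combines both LP theorems of \citet{chen2023} with a simulation lemma, a result of \citet{zhang2023} on global aggregation, and an estimate of the accumulated errors.

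In this note we prove their theorem without any of these tools. We keep their plan of solving the relaxation, rounding at the anchor, and solving the two children. The closest precedent for our key step is that averaging an LP solution over the classes of color refinement preserves feasibility and optimality. This is due to \citet{grohe2014}. It also underlies \citet{chen2023}, and \citet{zhu2026} extend it to convex programs. Our projection is a form of such averaging, and our clipping step is the classical reason why orthogonal projection onto a sublattice preserves order. The simplification comes from applying these ideas directly to the vectors a network can compute.

\begin{itemize}
    \item \textbf{One lemma.} Lemma~\ref{lemma:projection} replaces both LP approximation theorems. It needs no WL test, partition, density theorem or convergence analysis.
    \item \textbf{One linear program.} We stack all instances and anchors into a single block-diagonal LP. Consequently, we never compare two graphs, and the update layers need no global aggregation.
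    \item \textbf{No error terms.} Every step is exact, so the network outputs the scores themselves.
\end{itemize}

\section{Preliminaries}

\subsection{Mixed-integer linear programming}

\begin{definition}[MILP and LP relaxation]
An \textbf{MILP} consists of a linear program
\begin{align}
    \min_{\bm{x}\in\mathbb{R}^n}\ \bm{c}^T\bm{x}
    \quad\text{subject to}\quad
    \bm{A}\bm{x}\leqslant\bm{b},\qquad \bm{l}\leqslant\bm{x}\leqslant\bm{u},
    \label{eq:lp}
\end{align}
called its \textbf{LP relaxation}, together with the conditions $x_j\in\mathbb{Z}$ for $j$ in a set $I$. Here $\bm{A}\in\mathbb{R}^{m\times n}$, the vectors $\bm{b},\bm{c}$ are real, and the values $l_j=-\infty$ and $u_j=+\infty$ are allowed.
\end{definition}

We use two textbook facts. A feasible LP whose objective is bounded below has an optimal solution. Its optimal set, being closed and convex, then contains a unique point of smallest Euclidean norm, which we call the \textbf{least-norm solution}.

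\subsection{Strong branching}

\begin{definition}[Strong branching score]\label{def:sb}
Suppose that the LP relaxation has an optimal solution, and let $\bm{x}^*$ be its least-norm solution. A \textbf{candidate} is an index $a\in I$ with $x_a^*\notin\mathbb{Z}$. Its \textbf{up child} and \textbf{down child} are obtained from \eqref{eq:lp} by adding $x_a\geqslant\lceil x_a^*\rceil$ and $x_a\leqslant\lfloor x_a^*\rfloor$, respectively. The \textbf{gains} $\Delta_a^+,\Delta_a^-$ are the optimal values of the children minus $\bm{c}^T\bm{x}^*$. For a fixed scoring function $f$, set
\begin{align}
    \mathrm{score}(a)=f(\Delta_a^+,\Delta_a^-).
\end{align}
\end{definition}

Two conventions are implicit in \citet{zhou2025}, through the theorems they quote. First, $\bm{x}^*$ is the least-norm solution, as in \citet[equation~(2.9)]{chen2023} and \citet[Definition~3.2]{chen2024}. Second, $f$ takes real arguments, so a finite score presupposes finite gains. Section~\ref{sec:conventions} shows that some convention of the first kind is necessary and that the second can be dropped. They also take $f$ to be symmetric and continuous, which we will not need.

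\section{Theoretical results}

\subsection{MILPs as bipartite graphs}

\begin{definition}[Graph of an MILP, following \citealp{chen2024}]
The graph $G$ of an MILP has a \textbf{constraint node} $i$ with feature $F_i=b_i$ for each row of $\bm{A}$, and a \textbf{variable node} $j$ with feature $F_j=(c_j,l_j,u_j,1_{j\in I})$ for each column. An edge of weight $A_{ij}$ joins $i$ and $j$ whenever $A_{ij}\neq0$.
\end{definition}

Features containing infinite bounds are passed to a network through any fixed injective encoding by real vectors.

\subsection{Subgraph neural networks}

\begin{definition}[Subgraph GNN, following \citealp{zhou2025}]\label{def:gnn}
For each variable node $a$, called the \textbf{anchor}, a subgraph GNN of depth $L$ computes real feature vectors in three stages.
\begin{itemize}
    \item The initial layer sets $s^0_{ia}=p^0(F_i,F_a)$ and $t^0_{ja}=q^0(F_j,F_a,1_{j=a})$.
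    \item The update layers $k=1,\ldots,L$ set
    \begin{align}
        s^k_{ia}&=p^k\Big(s^{k-1}_{ia},\sum_{j:\,A_{ij}\neq0}f^k(t^{k-1}_{ja},A_{ij})\Big),\\
        t^k_{ja}&=q^k\Big(t^{k-1}_{ja},\sum_{i:\,A_{ij}\neq0}g^k(s^{k-1}_{ia},A_{ij})\Big).
    \end{align}
    \item The readout is
    \begin{align}
        y_a(G)=r\Big(\sum_i s^L_{ia},\sum_j t^L_{ja}\Big).\label{eq:readout}
    \end{align}
\end{itemize}
The learnable functions $p^k,q^k,f^k,g^k,r$ are multilayer perceptrons (MLPs), shared by all graphs and anchors.
\end{definition}

On a finite dataset we may treat the learnable functions as \emph{arbitrary}. Indeed, each is evaluated at finitely many points, where a ReLU MLP can match it exactly: choose a linear functional that is injective on these points, and interpolate piecewise linearly along it. Substituting these MLPs changes no feature and no output on the dataset.

\subsection{Subgraph GNNs compute strong branching scores exactly}\label{sec:main}

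The following is Theorem~1 of \citet{zhou2025}, with equality in place of approximation.

\begin{theorem}\label{thm:main}
Let $\mathcal{D}$ be a finite set of MILP graphs for which the strong branching scores of all candidates are defined and finite. Then some subgraph GNN satisfies
\begin{align}
    y_a(G)=\mathrm{score}(a)\qquad\text{for every $G\in\mathcal{D}$ and every candidate $a$ of $G$.}
\end{align}
In particular, its error is smaller than any $\delta>0$.
\end{theorem}

We begin by stacking the dataset. For each $G\in\mathcal{D}$ and each candidate $a$ of $G$, take a separate copy of $G$ with anchor $a$, and call it the \textbf{block} $(G,a)$. Let $V$ and $W$ be the sets of constraint nodes and variable nodes of all blocks. From now on $\bm{A}$ is the resulting block-diagonal matrix, $\bm{b},\bm{c},\bm{l},\bm{u}$ are the concatenated data, and $\bm{e}\in\{0,1\}^W$ marks the anchors. A subgraph GNN assigns the features $s^L_{ia}$ and $t^L_{ja}$ to the nodes of block $(G,a)$. We abbreviate them to $s_i$ and $t_j$.

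Call a vector $\bm{v}\in(\mathbb{R}\cup\{\pm\infty\})^W$ \textbf{computable} if there are a subgraph GNN and a function $\varphi$ such that $v_j=\varphi(t_j)$ for all $j\in W$. For vectors indexed by $V$, use $s_i$ in place of $t_j$. Definition~\ref{def:gnn} gives three rules.
\begin{itemize}
    \item[(R1)] \emph{The vectors $\bm{b},\bm{c},\bm{l},\bm{u},\bm{e}$ are computable.} The initial layer can record its input.
    \item[(R2)] \emph{Applying one function, entry by entry, to finitely many computable vectors with the same index set gives a computable vector.} Run their networks side by side, concatenating features and messages. Pad the shallower networks with layers that copy their features.
    \item[(R3)] \emph{If $\bm{v}\in\mathbb{R}^W$ and $\bm{w}\in\mathbb{R}^V$ are computable, so are $\bm{A}\bm{v}$ and $\bm{A}^T\bm{w}$.} Append a layer that returns the sum of the messages $A_{ij}\varphi(t_j)$, or of the messages $A_{ij}\varphi(s_i)$, respectively.
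\end{itemize}

These rules alone imply that solving an LP preserves computability.

\begin{lemma}\label{lemma:projection}
Consider an LP of the form \eqref{eq:lp} with the stacked $\bm{A},\bm{b}$, any computable cost $\bm{c}'$, and any computable bounds $\bm{l}',\bm{u}'$. If it has an optimal solution, then its least-norm solution $\bm{x}$ is computable.
\end{lemma}

\begin{proof}
By (R2), the real computable vectors form linear subspaces $X\subseteq\mathbb{R}^W$ and $Y\subseteq\mathbb{R}^V$. Let $\bm{z}$ be the orthogonal projection of $\bm{x}$ onto $X$. Then $\bm{A}\bm{z}$ is the orthogonal projection of $\bm{A}\bm{x}$ onto $Y$, because (R3) gives $\bm{A}\bm{z}\in Y$ and
\begin{align}
    \langle\bm{A}\bm{x}-\bm{A}\bm{z},\bm{w}\rangle
    =\langle\bm{x}-\bm{z},\bm{A}^T\bm{w}\rangle=0
    \qquad\text{for all }\bm{w}\in Y.
\end{align}

The clipped vector $\min\{\max\{\bm{z},\bm{l}'\},\bm{u}'\}$ lies in $X$ by (R2). Since $\bm{l}'\leqslant\bm{x}\leqslant\bm{u}'$, it is at least as close to $\bm{x}$ as $\bm{z}$ is, in every coordinate. But $\bm{z}$ is the unique point of $X$ nearest to $\bm{x}$. So clipping changes nothing, that is, $\bm{l}'\leqslant\bm{z}\leqslant\bm{u}'$. Likewise, $\min\{\bm{A}\bm{z},\bm{b}\}\in Y$ is at least as close to $\bm{A}\bm{x}$ as $\bm{A}\bm{z}$ is, so $\bm{A}\bm{z}\leqslant\bm{b}$.

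Thus $\bm{z}$ is feasible. It is optimal, because $\bm{c}'\in X$ is orthogonal to $\bm{x}-\bm{z}$. As $\|\bm{z}\|\leqslant\|\bm{x}\|$, we conclude that $\bm{x}=\bm{z}\in X$.
\end{proof}

The theorem follows from three applications of the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a block-diagonal LP the feasible set is a product over the blocks, while the cost and the squared norm are sums over them. Its least-norm solution is therefore the concatenation of the least-norm solutions of the blocks.

By (R1) and Lemma~\ref{lemma:projection}, the least-norm solution $\bm{x}^*$ of the stacked relaxation is computable. By (R2), so are the tightened bounds
\begin{align}
    l_j^+=\begin{cases}\lceil x_j^*\rceil,&e_j=1,\\ l_j,&e_j=0,\end{cases}
    \qquad
    u_j^-=\begin{cases}\lfloor x_j^*\rfloor,&e_j=1,\\ u_j,&e_j=0.\end{cases}
    \label{eq:bounds}
\end{align}
The bounds $(\bm{l}^+,\bm{u})$ give the stack of all up children, and $(\bm{l},\bm{u}^-)$ give the stack of all down children. Since the gains are finite, both LPs have optimal solutions. By Lemma~\ref{lemma:projection}, their least-norm solutions $\bm{x}^+$ and $\bm{x}^-$ are computable.

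Run the networks for $\bm{c},\bm{x}^*,\bm{x}^+,\bm{x}^-$ side by side, and append a layer that sets
\begin{align}
    t_j=\big(c_j(x_j^+-x_j^*),\ c_j(x_j^--x_j^*)\big).\label{eq:last}
\end{align}
The sum of $t_j$ over block $(G,a)$ is $(\Delta_a^+,\Delta_a^-)$. Taking $r(\sigma,\tau)=f(\tau)$ in \eqref{eq:readout} gives $y_a(G)=\mathrm{score}(a)$.
\end{proof}

\subsection{The two conventions}\label{sec:conventions}

The proof is complete. We add two remarks on the conventions stated after Definition~\ref{def:sb}.

\paragraph{Choice of the LP solution}
Even the approximate theorem fails if $\bm{x}^*$ may be an arbitrary optimal solution that is hidden from the network. Consider
\begin{align*}
    \min\ x_3\quad\text{subject to}\quad
    x_1+x_2\leqslant\tfrac74,\quad x_1+x_3\geqslant\tfrac12,\quad x_2+x_3\geqslant\tfrac12,\quad x_3\geqslant0,\quad x_1,x_2\in\mathbb{Z}.
\end{align*}
An automorphism of its graph exchanges $x_1$ and $x_2$, so every subgraph GNN has $y_1=y_2$. At the optimal vertex $(\frac12,\frac54,0)$ of the relaxation, however, the gains $(\Delta^+,\Delta^-)$ are $(0,\frac12)$ for $x_1$ and $(\frac34,0)$ for $x_2$. When $f$ is the mean of the gains, the two scores differ.

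On the other hand, if the chosen solution $\bm{x}^*$ is supplied as an extra variable feature, then it is computable from the start. The proof above then works for every choice.

\paragraph{Infeasible children}
If $f$ is extended to infinite arguments, as is natural for $f=\min$, a score can be finite although a child is infeasible and has gain $+\infty$. Theorem~\ref{thm:main} remains true, because the lemma also detects infeasibility.

In the stacked relaxation, change the cost to $-\bm{e}$ and the upper bound of each anchor $a$ to $\min\{u_a,\lceil x_a^*\rceil\}$. This LP has the feasible point $\bm{x}^*$ and its objective is bounded below, so it has a computable optimal solution $\bm{v}$. The up child at $a$ is feasible exactly when $v_a=\lceil x_a^*\rceil$. Indeed, if equality holds, that block of $\bm{v}$ is feasible for the child. Conversely, within the block, the segment from $\bm{x}^*$ to any feasible point of the child contains a point with $x_a=\lceil x_a^*\rceil$.

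By (R2), the indicator $\bm{h}^+\in\{0,1\}^W$ of the anchors with an infeasible up child is computable. Symmetrically, so is its analogue $\bm{h}^-$ for down children. In \eqref{eq:bounds}, keep the old bound wherever the corresponding child is infeasible, and append $h_j^+,h_j^-$ to the feature \eqref{eq:last}. The block sums now show which gains are infinite and give the values of the others. Hence $r$ can again return the score.

\section{Conclusion}

The ability of subgraph GNNs to represent strong branching on a finite dataset follows from two operations: entrywise functions, and multiplication by $\bm{A}$ and $\bm{A}^T$. One orthogonal projection shows that these operations reach the least-norm solution of an LP, and the anchor mark tells the network which bound to change. Like the theorem of \citet{zhou2025}, the result is an existence statement for a given dataset. It makes no claim about network size, training or generalization.

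\end{document}
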